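# Beyond Decode-Forward for the Quantum Multiple-Access Channel with Strictly-Causal Cribbing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classical communication over a finite-dimensional quantum multiple-access channel (MAC) with strictly-causal cribbing at Transmitter 2. Pereg, Deppe, and Boche proved that a decode-forward region is achievable, and stated that its regularization is the capacity region under robust cribbing. For every such MAC, we derive an achievable region that contains the decode-forward region. Transmitter 2 uses the cribbed data to repair entanglement with the receiver, and spends that entanglement in later blocks. Neither feedback nor initial entanglement is required.

We prove that the new region is the capacity region, with a single-letter formula, for two classes of robust MACs with measure-and-prepare cribbing. In the first, Transmitter 2 faces an entanglement-breaking channel whose parameters are chosen by Transmitter 1 or seen by the receiver. In the second, she cribs Pauli noise that is uniform on a coset of a subspace. For every prime $p$, the second class contains a channel with sum capacity $\frac12\log p$ whose regularized decode-forward sum rate is at most $\log\frac{2p}{p+1}<1$. The regularized characterization is therefore false, by an unbounded margin. We show that it also fails for a classical channel.

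## I. Introduction

In a multiple-access channel (MAC), several transmitters address one receiver over a common medium. A transmitter that overhears another can learn that user's message and help to deliver it. This form of cooperation is called cribbing.

Winter [2] determined the capacity region of the classical-quantum MAC without cooperation. Classical cribbing was introduced by Willems and van der Meulen [3], and extended to deterministic partial observations by Asnani and Permuter [4]. Pereg, Deppe, and Boche [1] formulated the quantum problem. Their main theorem on strictly-causal cribbing has two parts. The first gives an achievable decode-forward region. The second states that the regularization of this region is the capacity region whenever the cribbing is *robust*, meaning that the signal of Transmitter 1 that enters the communication channel can be regenerated from the cribbed system.

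If Transmitter 2 has no message, the model is a relay channel. Partial decode-forward bounds for quantum relays appear in [5], [6], and [6] also develops measure-forward and assist-forward coding.

The starting point of this paper is that a cribbing transmitter learns about past *noise* as well as past messages. She cannot change a signal that has already left. However, if she kept a system entangled with that signal, she may be able to undo the noise on her side. She then shares entanglement with the receiver, which raises the rate of later transmissions. We call the resulting scheme *entangle-forward*.

Our results concern strictly-causal cribbing.

1. For every quantum MAC, robust or not, the entangle-forward region is achievable and contains the decode-forward region (Theorem 5).
2. For the two robust classes in Definition 3, it is the capacity region and has a single-letter formula (Theorem 6). In the first class it reduces to decode-forward, without regularization.
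3. In the second class, the capacity exceeds the *regularized* decode-forward sum rate by an unbounded factor (Corollary 7). This disproves the second part of the theorem in [1]. That statement fails for classical channels too (Theorem 8).

Section II sets up the model and reviews earlier work, and Section III collects the tools. Section IV states the results, which are discussed in Section V. The proofs are in the appendices.

## II. Definitions and Related Work

### A. Notation, States, and Information Measures

All systems are finite-dimensional, and $|A|$ is the dimension of $A$. Logarithms are to base 2, $h$ is the binary entropy, and $I(F\rangle B)=-H(F|B)$. We write $\Phi$ for a standard maximally entangled state. Rate regions consist of nonnegative pairs, and unions of regions are taken with closure.

For a prime $p$ and $d=p^k$, let $\mathbb V=\mathbb F_p^{2k}$. The Weyl (Pauli) operators on $k$ qudits of dimension $p$ are
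$$W_{(a,b)}|j\rangle=e^{2\pi i\,b\cdot j/p}|j+a\rangle,\qquad (a,b)\in\mathbb V .$$
For a subspace $K\subseteq\mathbb V$, let $|K|$ be its number of elements. Let $K^\perp$ be its symplectic complement, the set of $v$ such that $W_v$ commutes with $W_s$ for all $s\in K$. Define
$$\mathcal D_K(\rho)=\frac1{|K|}\sum_{s\in K}W_s\rho W_s^\dagger .$$
Then $\mathcal D_K\mathcal D_{K'}=\mathcal D_{K+K'}$, and $\mathcal D_{\mathbb V}$ is completely depolarizing.

### B. Quantum Multiple-Access Channel

We use the model of [1]. The input of Alice 1 passes through a cribbing channel $\mathcal L_{A_1\to A_1'E}$, and Alice 2 obtains $E$. Bob obtains the output of $\mathcal N_{A_1'A_2\to B}$. Both channels are memoryless. The overall channel, with $E$ traced out, is denoted by $\mathcal M_{A_1A_2\to B}$.

**Definition 1** (see [1]). The cribbing is *robust* if $I(A_0;A_1'|E)=0$ for every input state on $A_1$ and a reference system $A_0$.

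This holds whenever $A_1'$ is classical and $E$ contains a copy of it, as in the following family.

**Definition 2.** In a *flagged MAC*, $\mathcal H_{A_1}=\bigoplus_\ell\mathcal H_\ell$. The cribbing channel measures a POVM $\{\Lambda_y\}$, where each $\Lambda_y$ is supported on a single summand $\mathcal H_{\ell(y)}$. Given the outcome $Y$, it sets $L=\ell(Y)$ and $T=t(Y)$ for a fixed function $t$, draws $S\sim q(\cdot|L,T)$, and prepares a quantum system $E_0$ in a state $\tau^Y$. Its outputs are
$$A_1'=(L,T,S),\qquad E=(E_0,L,T,S).$$
The communication channel applies a channel $\mathcal N^{L,T,S}_{A_2\to D}$ and outputs $B=(T,D)$.

Thus Alice 1 can choose the label $L$, Bob sees the flag $T$, and only Alice 2 observes the noise $S$. Any of these may be constant.

**Definition 3.** A flagged MAC is

1. of *entanglement-breaking type* if $S$ is constant and every $\mathcal N^{\ell,t}$ is entanglement breaking;
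2. of *linear Pauli type* if $|A_2|=d=p^k$, $\mathcal N^{\ell,t,s}(\rho)=W_s\rho W_s^\dagger$, and $q(\cdot|\ell,t)$ is uniform on a coset of a subspace $K_{\ell,t}\subseteq\mathbb V$.

### C. Coding with Cribbing

The messages $M_1$ and $M_2$ are independent and uniform, with rates $R_1$ and $R_2$. Alice 1 sends a state $\rho^{m_1}_{A_1^n}$.

At time $i$, Alice 2 first sends $A_{2,i}$. She then measures $E_i$, together with what remains of $E^{i-1}$, and obtains $z_i$. The measurement may depend on $z^{i-1}$, but not on $m_2$. As in [1, Definition 4], her inputs are described by states $\rho^{m_2,z^{i-1}}_{A_2^i}$ that satisfy
$$\operatorname{Tr}_{A_{2,i}}\rho^{m_2,z^{i-1}}_{A_2^i}=\rho^{m_2,z^{i-2}}_{A_2^{i-1}} .\tag{1}$$
In particular, (1) holds if she produces $A_{2,i}$ from a local quantum memory by an operation that depends on $(m_2,z^{i-1})$.

Bob measures $B^n$ to estimate both messages. The capacity region $\mathcal C_{\text{s-c}}(\mathcal N\circ\mathcal L)$ is the closure of the set of rate pairs attainable with vanishing average error probability.

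### D. Related Work

The decode-forward region $\mathcal R^{\rm DF}(\mathcal N\circ\mathcal L)$ is the union of the sets
$$R_1\le I(X_1;E|U),\qquad R_2\le I(X_2;B|X_1U),\qquad R_1+R_2\le I(X_1X_2;B)\tag{2}$$
over distributions $p_Up_{X_1|U}p_{X_2|U}$ and inputs $\theta^{x_1}_{A_1}\otimes\zeta^{x_2}_{A_2}$. Its regularization is
$$\mathcal R^{\rm DF}_\infty=\bigcup_{n\ge1}\frac1n\mathcal R^{\rm DF}(\mathcal N^{\otimes n}\circ\mathcal L^{\otimes n}).$$

**Theorem 1** (see [1, Theorem 3, part 1]). For every quantum MAC, $\mathcal C_{\text{s-c}}\supseteq\mathcal R^{\rm DF}$.

Part 2 of that theorem states that $\mathcal C_{\text{s-c}}=\mathcal R^{\rm DF}_\infty$ under robust cribbing. The last step of its converse identifies $X_1$ and $X_2$ with the messages. Given the messages, however, $A_2^n$ still depends on the cribbing outcomes, so the input need not have the form required in (2).

Several of our ideas have precedents.

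- Correcting random-unitary noise from a classical record was studied by Gregoratti and Werner [7].
- Repairing entanglement after transmission and then using it for dense coding is the idea behind the retrocorrectable channels of Bennett, Devetak, Shor, and Smolin [8]; see also [9]. Their protocol uses classical feedback from the receiver. Such feedback cannot help an entanglement-breaking point-to-point channel [10], whereas $\mathcal M$ in Corollary 7 is entanglement breaking.
- In assist-forward coding [6], the sender distributes entanglement to the relay and the receiver. That is impossible when $E$ is classical, as it is in our examples.
- Converses that keep account of accumulated entanglement appear for feedback in [11], [12].
- Lapidoth and Steinberg [13] showed that conveying past channel states can enlarge the capacity region of a classical MAC. Theorem 8 rests on a related effect.

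## III. Information Theoretic Tools

We first record the properties of the block Markov code behind Theorem 1. The failure of each event listed below is among the error events bounded in [1, Appendix B, Part 1].

**Lemma 2** (see [1]). Fix an ensemble, a pair $(R_1,R_2)$ satisfying (2), and $\delta>0$. There are an integer $b$ and, for all large $n$, codes of length $N=bn$ and rates at least $R_1-\delta$ and $R_2-\delta$, with the following properties.

- The transmitters send $\bigotimes_i\theta^{x_{1,i}}$ and $\bigotimes_i\zeta^{x_{2,i}}$, where $x_1^N$ is a function of $m_1$.
- Alice 2 measures each of the $b$ blocks of $E^N$ once, to estimate a part of $m_1$. Her letters are functions of $m_2$ and her earlier estimates.
- With probability tending to one, Alice 2 recovers every part of $m_1$, Bob recovers both messages, and the joint type of $(x_1^N,x_2^N)$ is within $\delta$ of $p_{X_1X_2}$.

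**Lemma 3** (hashing inequality; see [14] and [15, Eq. (2)]). Let $\delta>0$, and suppose that $I(F\rangle B)_\omega\ge0$. From $\omega_{FB}^{\otimes n}$, one can distill $n(I(F\rangle B)-\delta)$ ebits with vanishing error in trace distance. The protocol uses local operations and one message of at most $n(H(F)-I(F\rangle B)+\delta)$ bits from the holder of $F$ to the holder of $B$.

We also use the gentle measurement lemma [16, Section 9.4]. For an ensemble of states $\Omega_m$ and operators $0\le\Pi_m\le\mathbb 1$,
$$\mathbb E\operatorname{Tr}(\Pi_m\Omega_m)\ge1-\varepsilon\quad\Longrightarrow\quad\mathbb E\big\|\sqrt{\Pi_m}\,\Omega_m\sqrt{\Pi_m}-\Omega_m\big\|_1\le2\sqrt\varepsilon .\tag{3}$$

The next lemma is the main tool of our converse. It replaces a quantum reference system of any size by a random subspace.

**Lemma 4.** Let $\rho_{AR}$ be a state with $|A|=d=p^k$. There is a random subspace $\mathsf V\subseteq\mathbb V$ such that
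$$\mathbb E\log|\mathsf V|=\log d-H(A|R)_\rho\tag{4}$$
and, simultaneously for all subspaces $K$,
$$\mathbb E\log|K^\perp\cap\mathsf V|\ \ge\ \log d-H(A|R)_{\mathcal D_K(\rho)} .\tag{5}$$

The proof is given in Appendix A. It uses a filtration of Harder–Narasimhan type [17], which is close to the use of critical subspaces for Brascamp–Lieb inequalities [18]. Related entropy inequalities are the uncertainty relation with quantum memory [19] and the bosonic inequalities of [20].

## IV. Main Results

### A. Entangle-Forward Coding

Write $X=(X_1,X_2)$. Choose a distribution $p_Up_{X_1|U}p_{X_2|U}$ and states $\theta^{x_1}_{A_1}$, together with

- states $\zeta^{x_2}_{GA_2F}$ whose marginal on $G$ is maximally mixed for every $x_2$;
- POVMs $\{\Xi^{x_1}_z\}$ on $E$;
- repair channels $\mathcal T^{x,z}_{F\to F}$.

Here $G$ is Bob's share of the entanglement being spent, and $F$ is kept by Alice 2. Given $X=x$, the state after transmission and repair is
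$$\omega^x_{GBF}=\sum_z(\mathcal N\otimes\mathcal T^{x,z})\Big(\operatorname{Tr}_E\big[\Xi^{x_1}_z\mathcal L(\theta^{x_1})\big]\otimes\zeta^{x_2}_{GA_2F}\Big).$$
Call the choice *balanced* if
$$I(F\rangle GBX)_\omega\ge\log|G| ,\tag{6}$$
and set $\Delta=H(F|X)_\omega-I(F\rangle GBX)_\omega\ge0$. Define
$$\mathcal R^{\rm EF}(\mathcal N\circ\mathcal L)=\bigcup_{\text{balanced}}\left\{(R_1,R_2):\ \begin{aligned}R_1&\le I(X_1;E|U)\\ R_2&\le I(X_2G;B|X_1U)_\omega-\Delta\\ R_1+R_2&\le I(X_1X_2G;B)_\omega-\Delta\end{aligned}\right\},\tag{7}$$
where $I(X_1;E|U)$ is evaluated before $E$ is measured.

**Theorem 5.** For every quantum MAC with strictly-causal cribbing,
$$\mathcal C_{\text{s-c}}(\mathcal N\circ\mathcal L)\supseteq\mathcal R^{\rm EF}(\mathcal N\circ\mathcal L)\supseteq\mathcal R^{\rm DF}(\mathcal N\circ\mathcal L).$$

The second inclusion follows by taking $|G|=|F|=1$. The first is proved in Appendix B. Condition (6) says that each channel use returns at least as much entanglement as it consumes. The term $\Delta$ is the rate of the classical messages needed to distill that entanglement.

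### B. Single-Letter Capacity Regions

For a MAC of linear Pauli type, define
$$\mathcal R^{\rm lin}=\bigcup\left\{(R_1,R_2):\ \begin{aligned}R_1&\le I(X_1;E|\mathsf V)\\ R_2&\le\Gamma\\ R_1+R_2&\le I(X_1;T)+\Gamma\end{aligned}\right\},\qquad \Gamma=\mathbb E\log\big|K_{L,T}^\perp\cap\mathsf V\big| .\tag{8}$$
The union is over joint distributions of a random subspace $\mathsf V\subseteq\mathbb V$ and a variable $X_1$ such that
$$\mathbb E\log|\mathsf V|\le\log d ,\tag{9}$$
and over states $\theta^{x_1}$, each supported on one summand $\mathcal H_\ell$. Given $(\mathsf V,X_1)$, the cribbing channel acts on $\theta^{X_1}$.

This is a finite-dimensional optimization. For each value of $\mathsf V$, only the average input state, $H(E|X_1)$, and $H(T|X_1)$ matter. By Carathéodory's theorem, $|A_1|^2+2$ states per subspace suffice.

**Theorem 6.** Consider a flagged MAC with strictly-causal cribbing.

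1. If it is of entanglement-breaking type, then $\mathcal C_{\text{s-c}}=\mathcal R^{\rm EF}=\mathcal R^{\rm DF}$.
2. If it is of linear Pauli type, then $\mathcal C_{\text{s-c}}=\mathcal R^{\rm EF}=\mathcal R^{\rm lin}$.

The proof is given in Appendix C. Both converses allow each transmitter to use inputs that are entangled across time.

*Remark 1.* Part 1 includes the classical-quantum MAC with noiseless cribbing [1, Corollary 4], where $L$ is Alice 1's input and $T$ is constant. It also allows quantum inputs at both transmitters and a noisy quantum cribbing system.

### C. The Gap to Decode-Forward

Fix a prime $p$ and let $k=1$. In the *random-line MAC*, Alice 1 chooses a letter $L\in\mathbb F_p$, and $E_0$ is trivial. The flag $T$ is independent of $L$ and uniform over the $p+1$ one-dimensional subspaces of $\mathbb F_p^2$. The noise $S$ is uniform on the line $T$. This MAC is robust and of linear Pauli type.

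**Corollary 7.** For the random-line MAC,
$$\mathcal C_{\text{s-c}}=\Big\{R_1+R_2\le\tfrac12\log p\Big\},\qquad \mathcal R^{\rm DF}_\infty\subseteq\Big\{R_1+R_2\le\log\tfrac{2p}{p+1}\Big\}.$$
The two regions differ for every prime $p$. Both the difference and the ratio of their largest sum rates tend to infinity with $p$.

The proof is given in Appendix D. The gain can also be seen directly. Alice 2 sends half of $\Phi$, cribs $S$, and applies the complex conjugate $\overline{W_S}$ to the other half. This restores $\Phi$. In the next use she sends that half, modulated by $W_x$. A Bell measurement gives Bob the label $x\in\mathbb F_p^2$ modulo a known random line. Two uses thus form a classical channel of capacity $\log p$.

*Remark 2.* The proof bounds $I(X_1X_2;B^n)$ for every ensemble. The same upper bound therefore applies to the regularized partial decode-forward bounds of [1] and [6]. It also applies to the regularized measure-forward bound of [6]. Indeed, in the notation of that paper, the measure-forward rate satisfies
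$$I(X_0;Z_1B|X_1)\le I(X_0;B|X_1)+I(Y_1;Z_1|X_1B)\le I(X_0X_1;B).$$

*Remark 3.* The gain is not confined to linear noise. Let $A_1$ be trivial and $A_1'=E=S$. Let the qubit $A_2$ suffer the error $W_S$, where $S=(S_x,S_z)$ takes each nonzero value with probability $\epsilon/3$, for $0<\epsilon<\frac34$. Then $\mathcal M$ is the depolarizing channel, and by King's theorem [21] the largest rate in $\mathcal R^{\rm DF}_\infty$ is $1-h(2\epsilon/3)$. The two-use code above achieves
$$1-\tfrac12H(S)=1-h(2\epsilon/3)+\tfrac12I(S_x;S_z).$$
This is strictly larger, since $\epsilon/3\ne(2\epsilon/3)^2$. Hence strictly-causal state information at the encoder can raise the capacity of a point-to-point quantum channel. This rate also exceeds the regularization of the expression $I(ZX;B)-I(Z;S|X)$ in [22], since that expression is at most $I(X;B)$.

### D. Classical MAC with Robust Cribbing

Let Alice 1 send two bits $(a,b)$, and let $A_1'=E=(\tilde a,b)$, where $\tilde a$ is $a$ flipped with probability $\frac13$. Alice 2 sends bits $c,w$ and a pair $v\in\{0,1\}^2$. Bob receives
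$$B=(b,\ c,\ w\oplus\tilde a,\ \tilde v),$$
where $\tilde v=v$ if $b=c$, and $\tilde v$ is an erasure otherwise.

**Theorem 8.** For this classical MAC with robust cribbing, $(1,\frac73)\in\mathcal C_{\text{s-c}}$, whereas every pair in $\mathcal R^{\rm DF}_\infty$ satisfies
$$R_1+R_2\le5-2h(\tfrac13)<3.17<\tfrac{10}3 .$$

The proof is given in Appendix E. With $L=b$ and $T=\tilde a$, this channel meets every assumption of Theorem 6, part 1, except that Bob does not receive $T$. That assumption therefore cannot be dropped.

## V. Summary and Discussion

Robust cribbing lets Alice 2 learn whatever Bob can learn about the first message. It does not make decode-forward optimal, because the cribbed noise is useful as well. Entangle-forward coding exploits this noise, and it attains capacity for the two classes of Definition 3.

For an arbitrary MAC, a valid limiting expression follows by a routine argument. Fix $n$ and Alice 2's measurements. A finite list of states for Alice 1, and a finite list of families satisfying (1) for Alice 2, define a classical-quantum MAC with output $B^n$. Then $\mathcal C_{\text{s-c}}$ is the union of Winter's regions [2] for all these MACs, each divided by $n$. Achievability follows by coding over independent blocks. The converse follows from Fano's inequality and the Holevo bound, with the code itself supplying the lists.

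We do not obtain a single-letter formula for all robust MACs, and we do not claim that $\mathcal R^{\rm EF}$ is optimal outside Theorem 6. In particular, the exact capacity in Remark 3 remains open.

## Appendix A. Proof of Lemma 4

Let $\eta(K)=H(\mathcal D_K(\rho_{AR}))$. For subspaces $K$ and $K'$, consider the states $W_s\mathcal D_{K\cap K'}(\rho)W_s^\dagger$ with $s$ uniform on $K$. This ensemble has at most $|K|/|K\cap K'|$ distinct members, and its Holevo information is $\eta(K)-\eta(K\cap K')$. After $\mathcal D_{K'}$ is applied, its Holevo information is $\eta(K+K')-\eta(K')$. By data processing,
$$0\le\eta(K+K')-\eta(K')\le\eta(K)-\eta(K\cap K')\le\log\frac{|K|}{|K\cap K'|}.$$

Define $f(P)=\log d+H(R)_\rho-\eta(P^\perp)$. The right-hand sides of (4) and (5) are $f(\mathbb V)$ and $f(K^\perp)$, and $f(\{0\})=0$. Taking complements in the last display gives
$$0\le f(P')-f(P)\le\log\frac{|P'|}{|P|}\quad\text{for }P\subseteq P',\tag{10}$$
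$$f(P)-f(P\cap P')\le f(P+P')-f(P')\quad\text{for all }P,P'.\tag{11}$$

Set $V_0=\{0\}$. While $V_{j-1}\ne\mathbb V$, let $V_j$ maximize the slope
$$\frac{f(P)-f(V_{j-1})}{\log(|P|/|V_{j-1}|)}$$
over all $P\supsetneq V_{j-1}$, and let $\mu_j$ be the maximum. The chain ends at some $V_r=\mathbb V$. By (10), $0\le\mu_j\le1$. The slope from $V_{j-1}$ to $V_{j+1}$ is an average of $\mu_j$ and $\mu_{j+1}$ with positive weights, and it is at most $\mu_j$. Hence $\mu_{j+1}\le\mu_j$.

Put $\mu_0=1$ and $\mu_{r+1}=0$, and let
$$\Pr(\mathsf V=V_j)=\mu_j-\mu_{j+1},\qquad 0\le j\le r.$$
For a subspace $P$, write $P_j=P\cap V_j$, so that $P_j\cap V_{j-1}=P_{j-1}$. By (11) and the definition of $\mu_j$,
$$f(P_j)-f(P_{j-1})\le f(P_j+V_{j-1})-f(V_{j-1})\le\mu_j\log\frac{|P_j+V_{j-1}|}{|V_{j-1}|}=\mu_j\log\frac{|P_j|}{|P_{j-1}|}.$$
Summing over $j$ and rearranging,
$$f(P)\le\sum_{j=0}^r(\mu_j-\mu_{j+1})\log|P_j|=\mathbb E\log|P\cap\mathsf V| .$$
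This proves (5). For $P=\mathbb V$ every step is an equality, which proves (4). ∎

## Appendix B. Proof of Theorem 5

Fix a balanced choice and a pair $(R_1,R_2)$ satisfying its inequalities in (7). Constants in $O(\cdot)$ depend only on this choice and the channel.

### A. Preliminary Steps

We may assume that $I(F\rangle GB)_{\omega^x}\ge0$ for every $x$. If this fails for some $x$, replace $\mathcal T^{x,z}$ by a reset to a pure state. This preserves (6) and the state of $GB$, and does not increase $\Delta$.

By the chain rule, the last two mutual informations in (7) exceed those in (2) by $I(G;B|X)$. If this term is zero, Theorem 1 finishes the proof. Assume it is positive. The parties can then perform each of the following tasks in $O(r)$ channel uses, with error vanishing as $r\to\infty$.

**(T1)** *Send $r$ bits from Alice 2 to Bob.* For some $x_1$, the channel $\mathcal M(\theta^{x_1}\otimes\cdot)$ is not constant. It therefore has positive classical capacity.

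**(T2)** *Create $r$ ebits between Alice 2 and Bob.* Since $H(G|X)=\log|G|$, condition (6) gives
$$I(FG\rangle BX)=I(G;B|X)+I(F\rangle GBX)-\log|G|>0 .$$
Choose $x$ with $I(FG\rangle B)_{\omega^x}>0$. Alice 1 repeatedly sends $\theta^{x_1}$. Alice 2 prepares $\zeta^{x_2}$ locally, sends $A_2$, and keeps both $F$ and $G$. After measuring $E$ and applying the repair channel, she shares copies of $\omega^x$ with Bob. They apply Lemma 3, and its message is sent by (T1).

### B. Classical Codebook Construction

Consider an auxiliary MAC with cribbing channel $\mathcal L$ and communication channel $\mathcal N\otimes\mathrm{id}_G$. Alice 2 sends $GA_2$, and Bob receives $GB$.

Let $\{O_\nu\}$ be $|G|^2$ unitaries on $G$ whose uniform mixture is completely depolarizing. Alice 2's letter is $\tilde X_2=(X_2,\nu)$, with $\nu$ uniform and independent of the other variables. Her input state is $O_\nu\zeta^{x_2}_{GA_2}O_\nu^\dagger$. Averaging over $\nu$ decouples $G$, so
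$$I(\tilde X_2;GB|X_1U)=\log|G|+H(B|X_1U)_\omega-H(GB|X)_\omega=I(X_2G;B|X_1U)_\omega .$$
Likewise, $I(X_1\tilde X_2;GB)=I(X_1X_2G;B)_\omega$.

Thus $(R_1,R_2+\Delta)$ satisfies (2) for the auxiliary MAC. Fix a small $\delta>0$ and take the code of length $N$ from Lemma 2.

### C. Encoding and Decoding

The protocol has $\kappa$ rounds. Each consumes $\lceil N(\log|G|+\delta)\rceil$ ebits. Local operations turn these into $\Phi_{GG'}^{\otimes N}$ with vanishing error: restrict the Schmidt rank to its largest multiple of $|G|^N$ and discard the extra factor. Bob holds $G^N$, and Alice 2 holds $G'^N$.

The ebits for rounds 1 and 2 are created by (T2). Round $j$ proceeds as follows.

1. **Transmission.** The transmitters run the auxiliary code. To send the letter $(x_2,\nu)$, Alice 2 applies a channel $G'\to A_2F$ that turns $\Phi_{GG'}$ into $O_\nu\zeta^{x_2}_{GA_2F}O_\nu^\dagger$. This channel exists by Uhlmann's theorem, because both states are maximally mixed on $G$. Alice 1 encodes a fresh message. Alice 2 encodes $\lfloor NR_2\rfloor$ fresh bits and, if $j>1$, the distillation message of round $j-1$. The $O(\delta N)$ bits that do not fit are sent by (T1).

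2. **Decoding.** Bob decodes from $G^NB^N$ and applies $O_{\nu_i}^\dagger$ to each $G_i$. His measurement and Alice 2's block measurements are implemented with the square roots of their POVM elements.

3. **Repair.** Using her estimate of $x_1^N$, Alice 2 measures each $E_i$ with $\Xi^{x_{1,i}}$ and applies $\mathcal T^{x_i,z}$ to $F_i$, where $z$ is the outcome.

4. **Distillation.** For each $x$ with $p_X(x)>0$, she performs her part of Lemma 3 on the first $\lfloor N(p_X(x)-\delta)\rfloor$ positions that carry $x$. The messages total at most $N(\Delta+O(\delta))$ bits. Bob performs his part at the end of round $j+1$. By (6), the yield is at least $N(\log|G|-O(\delta))$ ebits. Together with $O(\delta N)$ ebits from (T2), this supplies round $j+2$.

Alice 2's operations are strictly causal, and her measurements of the cribbing systems do not depend on her message. The protocol is therefore a code in the sense of Section II-C.

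### D. Analysis of Probability of Error

For the analysis, add an independent uniform pad, known to Bob, to Alice 2's message index in each round. That index is then uniform and independent of the earlier rounds, so Lemma 2 applies.

Consider a round that starts with exact entanglement. For a message pair $m$, let $(x_i,\nu_i)$ be the letters used when all of Alice 2's estimates are correct. Define the state
$$\Omega_m=\bigotimes_{i=1}^NO_{\nu_i}\,\mathcal N\big(\mathcal L(\theta^{x_{1,i}})\otimes\zeta^{x_{2,i}}\big)\,O_{\nu_i}^\dagger$$
on $E^NG^NB^NF^N$. Let $\Pi_m$ be the tensor product of the POVM elements for the correct outcomes of Alice 2 and Bob.

These measurements act on disjoint systems. Hence, on the event that all outcomes are correct, the unnormalized state is $\sqrt{\Pi_m}\,\Omega_m\sqrt{\Pi_m}$. Its average trace tends to one by Lemma 2, so by (3) it approaches $\Omega_m$ in average trace distance.

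After step 3, up to vanishing error, Alice 2 and Bob therefore both know $x^N$ and share $\bigotimes_i\omega^{x_i}$, and $x^N$ has the type required in step 4. Lemma 3 then applies. For fixed $\kappa$ and $\delta$, there are finitely many steps, each with vanishing error on its ideal input. By the triangle inequality and monotonicity of trace distance, the total error vanishes as $N\to\infty$. Some fixed value of the pads does at least as well as the average.

The protocol uses the channel at most $\kappa N(1+O(\delta))+O(N)$ times. It delivers at least $\kappa N(R_1-\delta)$ bits for Alice 1 and $\kappa\lfloor NR_2\rfloor$ bits for Alice 2. Intermediate blocklengths are covered by idle uses. Taking $\kappa$ large and $\delta$ small completes the proof. ∎

## Appendix C. Proof of Theorem 6

We begin with steps common to both converses. Consider a sequence of codes with vanishing error, and let $\varepsilon_n\to0$ denote the terms from Fano's inequality. Reading a classical register causes no disturbance, so we may assume that $Z_i$ includes $(L_i,T_i,S_i)$. Let $Q_i$ be what remains of $E^i$ after the $i$th measurement, with $Q_0$ trivial. Define
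$$X_{1,i}=(M_1,Y^{i-1},L_i).$$
Let $\theta^{X_{1,i}}$ be the state of $A_{1,i}$ given $(M_1,Y^{i-1})$, projected onto $\mathcal H_{L_i}$ and normalized. The model gives three facts.

- **(F1)** $M_2$ is independent of $(M_1,Y^n,Z^n)$.
- **(F2)** Given $X_{1,i}$, the pair $(Y_i,E_i)$ is generated as in one use of $\mathcal L$ on $\theta^{X_{1,i}}$, independently of $(M_2,Z^{i-1},Q_{i-1})$. This holds because $(Z^{i-1},Q_{i-1})$ is generated from $Y^{i-1}$ alone.
- **(F3)** Given $(M_1,M_2,Y^n,Z^n)$, the state of $D^i$ is $\big(\bigotimes_{j\le i}\mathcal N^{L_j,T_j,S_j}\big)\big(\rho^{M_2,Z^{i-1}}_{A_2^i}\big)$, by (1).

By (F3) and (F1), $I(M_1;B^n)\le I(M_1;M_2Z^n)=I(M_1;Z^n)$. By data processing and (F2),
$$\begin{aligned}I(M_1;Z^iQ_i)-I(M_1;Z^{i-1}Q_{i-1})&\le I(M_1;E_i|Z^{i-1}Q_{i-1})\\&\le I(X_{1,i}Q_{i-1};E_i|Z^{i-1})=I(X_{1,i};E_i|Z^{i-1}).\end{aligned}$$
Summing over $i$,
$$n(R_1-\varepsilon_n)\le\sum_iI(X_{1,i};E_i|Z^{i-1}).\tag{12}$$

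### Part 1

By Theorem 5, it suffices to show that $\mathcal C_{\text{s-c}}\subseteq\mathcal R^{\rm DF}$. Write each $\mathcal N^{\ell,t}$ as a measurement with outcome $J$, followed by a state preparation. We condition on these outcomes, as is usual for entanglement-breaking channels (see, e.g., [22]). Set
$$U_i=Z^{i-1},\qquad X_{2,i}=(M_2,Z^{i-1},J^{i-1}),$$
and let $\zeta^{X_{2,i}}$ be the conditional state of $A_{2,i}$.

By (1) and (F1), given $Z^{i-1}$, the pair $(M_2,J^{i-1})$ is independent of $(M_1,Y^n,Z^n)$. Thus $X_{1,i}$ and $X_{2,i}$ are independent given $U_i$. Given both, $B_i$ is in the state $\mathcal M(\theta^{X_{1,i}}\otimes\zeta^{X_{2,i}})$, in product with $B^{i-1}$. Hence
$$n(R_1+R_2-\varepsilon_n)\le\sum_iI(X_{1,i}X_{2,i}B^{i-1};B_i)=\sum_iI(X_{1,i}X_{2,i};B_i).\tag{13}$$

Given $(M_1,M_2,Y^n,Z^n,J^{i-1})$, the system $D_i$ is in the state $\mathcal N^{L_i,T_i}(\zeta^{X_{2,i}})$, in product with $D^{i-1}$. Therefore
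$$H(D_i|D^{i-1}M_1M_2Y^nZ^n)\ge H(D_i|X_{1,i}X_{2,i}T_i).$$
Using (F1), and the fact that $T^n$ is a function of $Y^n$,
$$\begin{aligned}n(R_2-\varepsilon_n)&\le I(M_2;D^n|M_1Y^nZ^n)\\&\le\sum_i\big[H(D_i|X_{1,i}U_iT_i)-H(D_i|X_{1,i}X_{2,i}T_i)\big]\\&\le\sum_iI(X_{2,i};B_i|X_{1,i}U_i).\end{aligned}\tag{14}$$

Now choose $i$ uniformly at random and include it in $U$, $X_1$, and $X_2$. Then (12)–(14) give (2) up to $\varepsilon_n$.

### Part 2

By Theorem 5, it suffices to show that $\mathcal C_{\text{s-c}}\subseteq\mathcal R^{\rm lin}\subseteq\mathcal R^{\rm EF}$.

*Converse.* For each $(m_2,z^{i-1})$, apply Lemma 4 to $\rho^{m_2,z^{i-1}}_{A_2^i}$, with $A=A_{2,i}$ and $R=A_2^{i-1}$. Given $(M_2,Z^{i-1})$, draw $\mathsf V_i$ from the resulting distribution, using fresh randomness. By (1), the conditional entropies in (4) telescope for each $(m_2,z^{n-1})$. Therefore
$$\sum_i\mathbb E\log|\mathsf V_i|=n\log d-\mathbb E\,H\big(\rho^{M_2,Z^{n-1}}_{A_2^n}\big)\le n\log d .\tag{15}$$

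Given $(M_1,M_2,Y^n,Z^{i-1})$, the past noise $S^{i-1}$ is fixed, and $S_i$ is uniform on a fixed coset of $K_{L_i,T_i}$. By (F3), up to local unitaries, $D^i$ is then obtained from $\rho^{M_2,Z^{i-1}}_{A_2^i}$ by applying $\mathcal D_{K_{L_i,T_i}}$ to the last system. By (5),
$$\begin{aligned}H(D_i|D^{i-1}M_1M_2Y^n)&\ge H(D_i|D^{i-1}M_1M_2Y^nZ^{i-1})\\&\ge\log d-\mathbb E\log|K^\perp_{L_i,T_i}\cap\mathsf V_i| .\end{aligned}$$
Let $\Gamma$ be the average over $i$ of the last expectation. Then $H(D^n|M_1M_2Y^n)\ge n(\log d-\Gamma)$. Since $D^n$ has dimension $d^n$, Fano's inequality and (F1) give
$$n(R_2-\varepsilon_n)\le I(M_2;D^n|M_1Y^n)\le n\Gamma\tag{16}$$
and
$$n(R_1+R_2-\varepsilon_n)\le I(M_1;T^n)+I(M_1M_2;D^n|T^n)\le\sum_iI(X_{1,i};T_i)+n\Gamma .\tag{17}$$

Given $Z^{i-1}$, the subspace $\mathsf V_i$ is independent of $(X_{1,i},E_i)$. By (F2), $E_i$ is independent of $(Z^{i-1},\mathsf V_i)$ given $X_{1,i}$. Hence
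$$I(X_{1,i};E_i|Z^{i-1})=I(X_{1,i};E_i|Z^{i-1}\mathsf V_i)\le I(X_{1,i};E_i|\mathsf V_i).\tag{18}$$
Choose $i$ uniformly at random, and set $\mathsf V=\mathsf V_i$ and $X_1=(i,X_{1,i})$. Then (15) gives (9), while (12) and (16)–(18) give (8) up to $\varepsilon_n$.

*Achievability.* Fix a choice in (8), and let $U=\mathsf V$. Each subspace $V$ is spanned by part of a symplectic basis of $\mathbb V$, and a change of symplectic basis is implemented by a Clifford unitary. We can therefore factor $A_2=A^aA^bA^c$ into $\alpha$, $\beta$, and $\gamma$ qudits, depending on $V$, so that the following hold.

- $V$ labels the products of an arbitrary Weyl operator on $A^a$ and a diagonal Weyl operator on $A^b$.
- Every $W_s$ equals some $W_{s^a}\otimes W_{s^b}\otimes W_{s^c}$, up to a phase.

Since $\dim V=2\alpha+\beta$ and $\alpha+\beta+\gamma=k$,
$$(\gamma-\alpha)\log p=\log d-\log|V| .\tag{19}$$

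Let $X_2=(V,j)$, with $j$ uniform on $\mathbb F_p^\beta$. Take $|G|=d$, and split $G=G^aG^0$ into $\alpha$ and $k-\alpha$ qudits. Set
$$\zeta^{x_2}=\Phi_{G^aA^a}\otimes|j\rangle\langle j|_{A^b}\otimes\Phi_{A^cF^c}\otimes\Phi_{G^0F^0},$$
where $F=F^cF^0$ is embedded in a space of fixed dimension.

Alice 2 reads $S$ and applies $\overline{W_{S^c}}$ to $F^c$. Since $W\otimes\overline W$ fixes $\Phi$, the last two factors are restored exactly. Hence $\Delta=0$, and by (19) and (9),
$$I(F\rangle GBX)-\log|G|=\log d-\mathbb E\log|\mathsf V|\ge0 .$$
The choice is therefore balanced.

Condition on $(X,T)$. This fixes $L$, and hence $K=K_{L,T}$. Two errors $s$ and $s'$ map $\Phi_{G^aA^a}\otimes|j\rangle\langle j|$ to the same state if $s-s'\in V^\perp$, and to orthogonal states otherwise. The output entropy of these systems is thus
$$\log\frac{|K|}{|K\cap V^\perp|}=\log\frac{|V|}{|V\cap K^\perp|}.$$
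The equality holds because both sides are $\log p$ times the rank of the symplectic pairing between $K$ and $V$. The output of $A^c$ is maximally mixed and uncorrelated with these systems and with $G^0$. Using (19),
$$H(D|GXT)=\log d-\Gamma .$$

Given $(X_1,U,T)$, the system $D$ is maximally mixed. Given $X_1$, the flag $T$ is independent of $(X_2,G)$. It follows that
$$I(X_2G;B|X_1U)=\Gamma,\qquad I(X_1X_2G;B)=I(X_1;T)+\Gamma .$$
So the inequalities in (7) become those in (8). ∎

## Appendix D. Proof of Corollary 7

We apply Theorem 6, part 2. The flag $T$ is independent of $(X_1,\mathsf V)$, and $T^\perp=T$. For a subspace $V$ of dimension 0, 1, or 2, the value of $\mathbb E\log|T\cap V|$ is $0$, $\frac{\log p}{p+1}$, or $\log p$, respectively. In each case it is at most $\frac12\log|V|$. By (9), $R_1+R_2\le\Gamma\le\frac12\log p$.

For achievability, let $\mathsf V$ equal $\{0\}$ or $\mathbb V$ with equal probability, and let $X_1=L$ be uniform and independent of $\mathsf V$. Then (9) holds, $\Gamma=\frac12\log p$, and $I(X_1;E|\mathsf V)=\log p$. This gives the whole triangle.

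To bound decode-forward, expand a state $\rho$ of $A_2$ in Weyl operators. For each line $t$,
$$\operatorname{Tr}\big[\mathcal D_t(\rho)^2\big]=\frac1p\sum_{v\in t}|\operatorname{Tr}\rho W_v|^2 .$$
The lines cover every nonzero vector once and the origin $p+1$ times. Hence
$$\sum_t\operatorname{Tr}\big[\mathcal D_t(\rho)^2\big]=1+\operatorname{Tr}\rho^2\le2 .$$
By $H(\sigma)\ge-\log\operatorname{Tr}\sigma^2$ and Jensen's inequality, $H(D|T)\ge\log\frac{p+1}2$ for every input. The Holevo information therefore satisfies $\chi(\mathcal M)\le\log\frac{2p}{p+1}$.

Each $\mathcal D_t$ is complete dephasing in some basis, so $\mathcal M$ is entanglement breaking. By Shor's additivity theorem for such channels [23], every ensemble on $n$ uses satisfies
$$I(X_1X_2;B^n)\le\chi(\mathcal M^{\otimes n})=n\chi(\mathcal M)\le n\log\frac{2p}{p+1}.$$
Finally, $\frac{2p}{p+1}<\min\{2,\sqrt p\}$ for every $p\ge2$. ∎

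## Appendix E. Proof of Theorem 8

*Achievability.* Alice 1 sends uncoded message bits $a_1,\dots,a_{n-1}$, and sets $b_i=a_{i-1}$ for $i\ge2$. Alice 2 sends uncoded message bits $w_1,\dots,w_{n-1}$, and sets $c_i=\tilde a_{i-1}$. From $b_i$ and $c_i$, Bob learns $a_{i-1}$ and $\tilde a_{i-1}$, and hence $w_{i-1}$.

The pair $v_i$ is erased exactly when $a_{i-1}$ was flipped. These events are independent and have probability $\frac13$, so an erasure code on $v^n$ carries a further $\frac43$ bits per use. Thus $(1,\frac73)\in\mathcal C_{\text{s-c}}$.

*Bound on decode-forward.* Consider any ensemble in (2) for $n$ uses. Given $U$, the variables $(X_1,a^n,b^n)$ are independent of $(X_2,c^n,w^n,v^n)$. Therefore
$$I(X_1;E^n|U)\le H(\tilde a^nb^n|U)-nh(\tfrac13)\le\sum_i\big[H(b_i|U)+1-h(\tfrac13)\big]$$
and
$$\begin{aligned}I(X_2;B^n|X_1U)&\le I(c^nw^nv^n;B^n|a^nb^nU)=H(B^n|a^nb^nU)-nh(\tfrac13)\\&\le\sum_i\big[H(c_i|U)+1+2\Pr(b_i=c_i)-h(\tfrac13)\big].\end{aligned}$$

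Condition on $U=u$, and let $\beta$ and $\gamma$ be the means of $(-1)^{b_i}$ and $(-1)^{c_i}$. Independence gives $2\Pr(b_i=c_i)=1+\beta\gamma$. Pinsker's inequality gives $H(b_i)\le1-\beta^2/2$ and $H(c_i)\le1-\gamma^2/2$. The sum of these three terms is at most $3-(\beta-\gamma)^2/2\le3$.

Averaging over $u$ and adding the two bounds yields $R_1+R_2\le5-2h(\frac13)$ per channel use. ∎
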